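\documentclass[a4paper,11pt]{scrartcl}
\usepackage{mathtools,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{On the Collapse of the Rotational Invariant $L_1$-Norm PCA in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rotational invariant $L_1$-norm PCA fits a $K$-dimensional subspace to $N$ points in $\RR^d$ by minimizing the sum of their distances. Subspaces containing data points, called anchors, are usually treated as a degenerate case. We solve this nonconvex problem asymptotically for Gaussian data with $d$ and $N$ of the same order, and find that anchors are often the rule. If $K$ grows like $N$, we determine the optimal value, the distribution of the distances and the number of anchors of every global minimizer. There are three phases: the minimizer agrees with standard PCA, it spends an explicit fraction of its dimensions on data points, or it spends almost all of them in this way. For fixed $K$, we obtain the sharp threshold for recovering a spike of strength $\theta$. With $\gamma=\lim d/N$, it equals the classical threshold $\sqrt\gamma$ if $\gamma<4$. If $\gamma>4$, it is $(\gamma+\sqrt{\gamma^2-4\gamma})/2$, the transition is discontinuous, and each weaker principal direction is replaced by a single data point.
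\end{abstract}

%----------------------------------------------
\section{Introduction}
%----------------------------------------------
Principal component analysis (PCA) approximates centered data $y_1,\ldots,y_N\in\RR^d$ by the $K$-dimensional subspace with the least sum of squared distances. A standard way to limit the influence of outliers is to drop the squares. With $S_{d,K}\coloneqq\{A\in\RR^{d,K}:A^\tT A=I_K\}$ and $P_A^\perp\coloneqq I_d-AA^\tT$, this leads to
\begin{equation}\label{model}
\hat A\in\argmin_{A\in S_{d,K}}E(A),\qquad E(A)\coloneqq\sum_{i=1}^N\|P_A^\perp y_i\|.
\end{equation}
The model is known as rotational invariant $L_1$-norm PCA \cite{DZHZ06} and as least absolute deviations subspace recovery \cite{LM18}. It is NP-hard in the worst case \cite{CW15}. Since it admits cheap iterative schemes, it is recommended in particular for high dimensional data.

We call $y_i$ an \emph{anchor} of $A$ if $P_A^\perp y_i=0$. The matrices having an anchor form the \emph{anchor set} $\mathcal A$, where $E$ is not differentiable. Neumayer, Nimmer, Setzer and Steidl \cite{NNSS19} proved that the iteration from \cite{DZHZ06} converges to a critical point if all iterates and one accumulation point lie outside $\mathcal A$. For $K=1$, they treated anchors in \cite{NNSS19b}. It is classical that optimal hyperplanes pass through data points \cite{SW87}. But $\mathcal A$ has codimension $d-K$, so one may hope that it is irrelevant when noisy data are reduced to a much smaller dimension. This raises the question of what the minimizer of \eqref{model} is in high dimensions.

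The recovery theory for \eqref{model}, see \cite{LLMZ25,LZ14,MZL19}, concerns inliers lying on or close to a subspace. It does not cover data in which every point consists mostly of noise. For standard PCA this regime is well understood. If $d/N\to\gamma$ and the covariance matrix is $I_d+\theta vv^\tT$, then the first principal component is correlated with $v$ exactly if $\theta>\sqrt\gamma$, see \cite{BBP05,BS06,BN11,Paul07}. For Gaussian data, robust estimators of scatter behave like the sample covariance matrix \cite{CPS15,ZCS16}. To our knowledge, no corresponding result was available for \eqref{model}.

We show that \eqref{model} behaves differently. Let the data be Gaussian, $d/N\to\gamma$ and $K/N\to\kappa\in(0,\min\{1,\gamma\})$. By Theorems \ref{thm:main} and \ref{thm:anchors}, every global minimizer has $f_*N+o(N)$ anchors, and almost all other points have distance $(r_*+o(1))\sqrt N$ from it. The numbers $f_*$ and $r_*$ are explicit, and there are three phases:
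\begin{itemize}
\item[I)] $f_*=0$, and the minimizer is asymptotically the PCA subspace. This includes all $\gamma\le1$.
\item[II)] $0<f_*<\kappa$, so that a positive fraction of the dimensions is spent on single data points.
\item[III)] $f_*=\kappa$, so that the minimizer is spanned by data points up to $o(N)$ dimensions. This happens if and only if $\gamma\ge4-3\kappa$.
\end{itemize}
For fixed $K$, Theorem \ref{thm:spike} gives the counterpart of the threshold $\sqrt\gamma$, namely
\begin{equation}\label{thetac}
\theta_c\coloneqq\begin{cases}\sqrt\gamma&\text{if }\gamma<4,\\ \frac12\bigl(\gamma+\sqrt{\gamma^2-4\gamma}\bigr)&\text{if }\gamma>4.\end{cases}
\end{equation}
For instance, if $d=100N$ and $K=1$, then PCA detects $v$ for $\theta>10$, whereas \eqref{model} returns the line through one data point for all $\theta<98.9$.

Our starting point is the identity $2\rho=\inf_{\eta>0}(\eta+\rho^2/\eta)$, which also underlies reweighted least squares methods \cite{LM17}. It turns \eqref{model} into a minimization over $N$ weights. Sums of eigenvalues concentrate at speed $N^2$, so that only the distribution of the weights matters, even if they are adapted to the data. The main work is to solve the resulting problem over probability measures. For fixed $K$, we split the energy into a quadratic and a localized part. A similar mechanism is known from the discrete nonlinear Schr\"odinger equation \cite{CK12}.

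Section \ref{sec:prelim} collects facts on random matrices. The limit problem is derived in Section \ref{sec:model} and solved in Section \ref{sec:mini}. In Section \ref{sec:anchor} we count the anchors, and Section \ref{sec:spike} deals with fixed $K$.

%----------------------------------------------
\section{Preliminaries on Random Matrices}\label{sec:prelim}
%----------------------------------------------
For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ the spectral norm, $\mathcal R(\cdot)$ the range and $\sigma_l(\cdot)$ the $l$-th largest singular value. Throughout the paper, $d/N\to\gamma\in(0,\infty)$, and the columns of $Y=(y_1\ldots y_N)$ are independent centered Gaussian vectors with covariance matrix
\[
\Sigma=I_d+\sum_{k=1}^{K_*}\theta_kv_kv_k^\tT .
\]
Here the $v_k$ are orthonormal, and $K_*$ and $\theta_1\ge\ldots\ge\theta_{K_*}\ge0$ are fixed. Positive constants $c,C$ do not depend on $N$. It is standard \cite{DS01} that
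\begin{equation}\label{basic}
\|Y\|_2\le C\sqrt N,\qquad \max_i\bigl|\|y_i\|^2/d-1\bigr|\to0,\qquad \sigma_N(Y)\ge c\sqrt N\ \text{ if }\gamma>1 .
\end{equation}
All our results hold in probability as $N\to\infty$, for any choice of minimizers. By passing to subsequences, we may assume that the quoted limit theorems hold almost surely and argue for a fixed realization.

Let $\nu$ be a compactly supported probability measure on $[0,\infty)$ with $f\coloneqq\nu(\{0\})<\min\{1,\gamma\}$. For $m$ in the open upper half-plane $\CC^+$, we set
\[
\tilde\nu\coloneqq\nu-\gamma\delta_0,\qquad z_\nu(m)\coloneqq\int\frac{\mathrm d\tilde\nu(\eta)}{\eta+m}.
\]
The next theorem is taken from \cite{MP67,SB95,SC95}. It is written for $(1-f)N$ samples in dimension $(\gamma-f)N$ with weights $1/\eta$. The finite rank term in $\Sigma$ does not affect part ii).

\begin{theorem}\label{thm:MP}
\begin{itemize}
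\item[i)] There is a measure $\mu_\nu$ on $[0,\infty)$ of mass $\gamma-f$ such that, for $z\in\CC^+$, the number $m_\nu(z)\coloneqq\int(\lambda-z)^{-1}\dd\mu_\nu(\lambda)$ is the unique solution of $z_\nu(m)=z$ in $\CC^+$. We have $\mu_\nu(\{0\})=(\gamma-1)_+$. The function $m_\nu$ extends continuously to $(0,\infty)$, where $\mu_\nu$ has the density $\frac1\pi\im m_\nu$.
\item[ii)] If the empirical laws of deterministic $\eta\in[\varepsilon,C]^N$, $\varepsilon>0$, tend to $\nu$, then $\frac1N$ times the eigenvalue counting measure of $\frac1N\sum_iy_iy_i^\tT/\eta_i$ tends weakly to $\mu_\nu$.
\end{itemize}
\end{theorem}

Letting $z\to-\infty$ in $z_\nu(m)=z$ gives the first moment
\begin{equation}\label{moment}
\int\lambda\dd\mu_\nu=(\gamma-f)\int_{\eta>0}\eta^{-1}\dd\nu .
\end{equation}
We also need a formula for $\Psi_\nu(\xi)\coloneqq\int(\xi-\lambda)_+\dd\mu_\nu(\lambda)$.

\begin{lemma}\label{lem:formula}
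Let $\xi>0$ and $\zeta\coloneqq m_\nu(\xi)$. Then $\zeta\ne0$ and $\int|\eta+\zeta|^{-2}\dd\nu\le\gamma|\zeta|^{-2}$. Let $\varphi(\eta)\coloneqq\arg(\eta+\zeta)\in[0,\pi]$, and denote its divided difference by $\varphi[\eta,\eta']$. Then
\begin{align}
\pi\mu_\nu([0,\xi])&=\xi\im\zeta-\int\varphi\dd\tilde\nu,\label{cdf}\\
2\pi\Psi_\nu(\xi)&=\im\int_1^\zeta\bigl(z_\nu(m)-\xi\bigr)^2\dd m
=\xi^2\im\zeta-2\xi\int\varphi\dd\tilde\nu-\iint\varphi[\eta,\eta']\dd\tilde\nu\dd\tilde\nu.\label{Psi}
\end{align}
The path of integration runs in $\CC^+$, and for real $\zeta$ it ends along $m_\nu(\xi+it)$, $t\downarrow0$.
\end{lemma}

\begin{proof}
For $z\in\CC^+$ and $m=m_\nu(z)$, the imaginary part of $z_\nu(m)=z$ yields
\begin{equation}\label{L2}
\int\frac{|m|^2}{|\eta+m|^2}\dd\nu<\gamma .
\end{equation}
If $m\to0$ as $z\to\xi$, then uniform integrability in $zm=-\gamma+\int\frac{m}{\eta+m}\dd\nu$ gives $f=\gamma$, which is excluded. Hence $\zeta\neq0$, and the claimed inequality follows from Fatou's lemma. In particular, $\tilde\nu$ has no atom at $-\zeta$.

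Along a path in $\CC^+$ from $-1$ to $\xi$ which ends vertically, we have
\[
\pi\mu_\nu([0,\xi])=\im\int_{-1}^\xi m_\nu(z)\dd z,\qquad \pi\Psi_\nu(\xi)=\im\int_{-1}^\xi(\xi-z)m_\nu(z)\dd z .
\]
We integrate by parts and substitute $z=z_\nu(m)$. Since $m_\nu(-1)>0$ and $z_\nu$ is real on $(0,\infty)$, the new path may start at $1$. Now \eqref{cdf} and \eqref{Psi} follow from
\[
\im\int_1^\zeta\frac{\mathrm dm}{\eta+m}=\varphi(\eta),\qquad \im\int_1^\zeta\frac{\mathrm dm}{(\eta+m)(\eta'+m)}=-\varphi[\eta,\eta'] .
\]
If $\zeta$ is real, we first stop at $m=m_\nu(\xi+it)$. The divided difference of $\arg(\,\cdot+m)$ is at most $\pi/|\eta+m|$ in modulus, so that \eqref{L2} justifies the limit $t\downarrow0$.
\end{proof}

%----------------------------------------------
\section{Model Analysis}\label{sec:model}
%----------------------------------------------
We begin with an optimality condition which is valid in the anchor set. If $y_i$ is not an anchor of $A$, let $n_i\coloneqq P_A^\perp y_i/\|P_A^\perp y_i\|$, and otherwise let $n_i\coloneqq0$.

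\begin{lemma}\label{lem:first}
Let $A\in S_{d,K}$, $P\coloneqq AA^\tT$ and $B\in\RR^{d,d}$ with $PB=0$. For $\varepsilon\in\RR$, the space $L_\varepsilon\coloneqq\mathcal R(A-\varepsilon BA)$ has dimension $K$, and $\dist(y,L_\varepsilon)\le\|P_A^\perp y+\varepsilon BPy\|$ for all $y$. If $A$ minimizes $E$ and $B$ vanishes on its anchors, then $\sum_i\langle n_i,BPy_i\rangle=0$.
\end{lemma}

\begin{proof}
We have $A^\tT(A-\varepsilon BA)=I_K$ and $Py-\varepsilon BPy\in L_\varepsilon$, which proves the first claim. In the second case, $\varepsilon\mapsto\sum_i\|P_A^\perp y_i+\varepsilon BPy_i\|$ is differentiable at $0$ and minimal there.
\end{proof}

Until the end of Section \ref{sec:anchor}, let $K/N\to\kappa\in(0,\min\{1,\gamma\})$. We write
\[
x_i\coloneqq y_i/\sqrt N,\qquad X\coloneqq Y/\sqrt N,\qquad \rho_i\coloneqq\|P_A^\perp x_i\| .
\]
Let $\cP$ be the set of compactly supported probability measures on $[0,\infty)$ with $\nu(\{0\})\le\kappa$. We define
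\[
\cT(\nu)\coloneqq\sup_{\xi>0}\bigl\{(\gamma-\kappa)\xi-\Psi_\nu(\xi)\bigr\},\qquad \cJ(\nu)\coloneqq\int\eta\dd\nu+\cT(\nu).
\]
Thus $\cT(\nu)$ is the first moment of the lowest part of $\mu_\nu$ having mass $\gamma-\kappa$. For $f>\kappa$ it is infinite, and for $f=\kappa$ it equals \eqref{moment}. For $f<\kappa$, the supremum is attained at any $\xi>0$ with
\begin{equation}\label{quantile}
\mu_\nu([0,\xi])=\gamma-\kappa ,
\end{equation}
and such a point exists by Theorem \ref{thm:MP}.

\begin{lemma}\label{lem:limit}
Almost surely, the following holds.
\begin{itemize}
\item[i)] For all $\nu\in\cP$ we have $\limsup 2N^{-3/2}\min E\le\cJ(\nu)$.
\item[ii)] Let $\eta\in[0,C]^N$ and $K$-dimensional subspaces $L$ depend arbitrarily on the data. Assume that along a subsequence the empirical law of $\eta$ tends to $\nu$ and $\limsup\frac1N\sum_i\dist(x_i,L)^2/\eta_i\le\tau<\infty$, where $0/0\coloneqq0$. Then $\nu\in\cP$ and $\cT(\nu)\le\tau$.
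\end{itemize}
\end{lemma}

\begin{proof}
1. For $\eta\in[\varepsilon,C]^N$, let
\[
T_N(\eta)\coloneqq\frac1N\min_{A\in S_{d,K}}\sum_i\frac{\|P_A^\perp x_i\|^2}{\eta_i}.
\]
Then $NT_N(\eta)$ is the sum of the $d-K$ smallest eigenvalues of $\sum_ix_ix_i^\tT/\eta_i$. By Theorem \ref{thm:MP}, the median of $T_N(\eta)$ tends to $\cT(\nu)$ whenever the empirical law of $\eta$ tends to $\nu$.

Further, $N\sqrt{T_N(\eta)}$ is the Frobenius distance of $Y\operatorname{diag}(\eta)^{-1/2}$ from the matrices of rank at most $K$. By Gaussian concentration \cite{DS01}, $\sqrt{T_N(\eta)}$ deviates from its median by more than $\delta$ with probability at most $2\exp(-c\varepsilon\delta^2N^2)$. Rounding the $\eta_i$ to powers of $1+\delta$ changes $T_N$ and its median by a factor of at most $1+\delta$, and leaves only $\exp(O(N))$ vectors. By the union bound and the Borel--Cantelli lemma, almost surely $T_N(\eta)\to\cT(\nu)$ for \emph{all} sequences in $[\varepsilon,C]^N$ with limit law $\nu$.

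2. Let $\nu(\{0\})<\min\{1,\gamma\}$, and let $\nu^\varepsilon$ be the shift of $\nu$ by $\varepsilon>0$. Since $z_{\nu^\varepsilon}\to z_\nu$ locally uniformly on $\CC^+$, Hurwitz' theorem and the uniqueness in Theorem \ref{thm:MP} give $m_{\nu^\varepsilon}\to m_\nu$. Hence $\Psi_{\nu^\varepsilon}(\xi)\to\Psi_\nu(\xi)$ as $\varepsilon\downarrow0$. The convergence is monotone because the eigenvalues increase. Interchanging two suprema, we obtain $\cT(\nu^\varepsilon)\uparrow\cT(\nu)$.

3. From $2\rho\le\eta+\rho^2/\eta$ we get $2N^{-3/2}\min E\le\frac1N\sum_i\eta_i+T_N(\eta)$. Taking weights with limit law $\nu^\varepsilon$ and letting $\varepsilon\downarrow0$ proves i). In ii), Step 1 applied to $\eta_i+\varepsilon$ gives $\cT(\nu^\varepsilon)\le\tau$. If $\nu(\{0\})>\kappa$, we can increase some of the $\eta_i$ so that $\kappa<\nu(\{0\})<\min\{1,\gamma\}$, and Step 2 yields the contradiction $\tau=\infty$. Thus $\nu\in\cP$, and Step 2 finishes the proof.
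\end{proof}

We call $A$ \emph{almost optimal} if $E(A)\le\min E+o(N^{3/2})$. A \emph{limit law} is a subsequential weak limit of $\frac1N\sum_i\delta_{\rho_i}$ for almost optimal $A$. By \eqref{basic} the $\rho_i$ are bounded, so every subsequence gives rise to one.

\begin{corollary}\label{cor:limit}
Every limit law $\nu$ minimizes $\cJ$ over $\cP$, and $\cJ(\nu)=2\int\eta\dd\nu$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:limit} ii) with $\eta_i=\rho_i$ shows $\cJ(\nu)\le2\int\eta\dd\nu$. By part i), the right-hand side is at most $\inf_\cP\cJ$.
\end{proof}

%----------------------------------------------
\section{Minimization of the Limit Functional}\label{sec:mini}
%----------------------------------------------
Our first goal is to show that a limit law charges only one point apart from $0$. The argument depends on whether $\zeta=m_\nu(\xi)$, with $\xi$ from \eqref{quantile}, is real or not.

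\begin{lemma}\label{lem:gap}
Let $\nu\in\cP$ and $\zeta<0$ with $\nu([0,-\zeta))=\kappa$. Assume that $\zeta=m_\nu(\xi)$ for some $\xi>0$, or that $\int(\eta+\zeta)^{-2}\dd\nu<\gamma\zeta^{-2}$. Then
\begin{equation}\label{gap}
\cT(\nu)=\int_{\eta>-\zeta}\Bigl(\frac\gamma\eta-\int_{\eta'<-\zeta}\frac{\mathrm d\nu(\eta')}{\eta-\eta'}\Bigr)\dd\nu(\eta).
\end{equation}
\end{lemma}

\begin{proof}
In the first case, $\varphi$ equals $\pi$ on $[0,-\zeta)$ and $0$ on $(-\zeta,\infty)$. Then \eqref{cdf} gives \eqref{quantile}, and \eqref{Psi} gives \eqref{gap}. In the second case, $z_\nu(\zeta+it)$ lies in $\CC^+$ for small $t>0$ and tends to $\xi\coloneqq z_\nu(\zeta)$. By the Cauchy--Schwarz inequality,
\[
\zeta\xi\le-\gamma+\int_{\eta<-\zeta}\frac{\zeta}{\eta+\zeta}\dd\nu\le-\gamma+\sqrt{\kappa\gamma}<0 .
\]
Hence $\xi>0$ and $\zeta=m_\nu(\xi)$, so that we are in the first case.
\end{proof}

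For nonreal $\zeta$, the first variation of $\cJ$ involves the even functions
\[
q(u)\coloneqq-u\cot u,\qquad p(u)\coloneqq q''(u)=\frac{2(\sin u-u\cos u)}{\sin^3u}>0,\qquad |u|<\pi .
\]

\begin{lemma}\label{lem:variation}
Let $\nu\in\cP$, let $\xi>0$ satisfy \eqref{quantile}, and assume $w\coloneqq\im\zeta>0$ for $\zeta=m_\nu(\xi)$. Set
\begin{equation}\label{psi}
\omega(s)\coloneqq\int_{\varphi\le s}\sin^2\varphi\dd\nu,\qquad
\psi(\phi)\coloneqq\sin^2\phi\int_0^{\varphi(0)}p(\phi-s)\,\omega(s)\dd s,
\end{equation}
and let $V$ be a function on $[0,\infty)$ with $V'(\eta)=1-\psi(\varphi(\eta))/(\pi w^2)$. Consider either $\nu_t=(1-t)\nu+t\delta_\eta$ with $\eta>0$, or $\nu_t=\nu+\beta(\delta_t-\delta_0)$ with $0<\beta\le f$. Then $\cJ(\nu_t)$ and $\int V\dd\nu_t$ have the same right derivative at $t=0$.
\end{lemma}

\begin{proof}
We have $\eta+\zeta=w(\cot\varphi(\eta)+i)$. Thus $z_\nu(\zeta)=\xi$ means
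\begin{equation}\label{reim}
\int\sin\varphi\cos\varphi\dd\tilde\nu=w\xi,\qquad\int\sin^2\varphi\dd\tilde\nu=0 .
\end{equation}
The second equation says $\int|\eta+\zeta|^{-2}\dd\nu=\gamma|\zeta|^{-2}$. As $\nu\ne\delta_0$, the equality case of the triangle inequality shows that $z_\nu'(\zeta)=\gamma\zeta^{-2}-\int(\eta+\zeta)^{-2}\dd\nu\neq0$.

By the implicit function theorem and uniqueness, $m_{\nu_t}(\xi')$ and hence $\Psi_{\nu_t}(\xi')$ are smooth in $(t,\xi')$ near $(0,\xi)$. Moreover, $\Psi_\nu''(\xi)=w/\pi>0$. Therefore the maximizer in the definition of $\cT(\nu_t)$ is smooth in $t$ and can be kept fixed when differentiating. The endpoint $\zeta$ in \eqref{Psi} can be kept fixed as well, since the integrand vanishes there. This proves the claim for
\[
V(\eta)=\eta+\frac1\pi\Bigl(\xi\varphi(\eta)+\int\varphi[\eta,\eta']\dd\tilde\nu(\eta')\Bigr).
\]

With $s=\varphi(\eta')$ and $u=\varphi(\eta)-s$, the addition theorem gives $w\,\varphi[\eta,\eta']=q(u)\sin^2s-u\sin s\cos s$. Using both equations in \eqref{reim}, we get, up to an additive constant,
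\[
V(\eta)=\eta+\frac1{\pi w}\int\sin^2\varphi(\eta')\,\Bigl(q\bigl(\varphi(\eta)-\varphi(\eta')\bigr)-q\bigl(\varphi(\eta)-\varphi(0)\bigr)\Bigr)\dd\nu(\eta').
\]
Now the formula for $V'$ follows from $\varphi'=-\sin^2\varphi/w$ and Fubini's theorem.
\end{proof}

The key fact is that $\psi$ has at most one critical point, whatever $\nu$ is. It relies on the following estimates.

\begin{lemma}\label{lem:kernel}
On $(-\pi,\pi)$, the function $\ell\coloneqq p'/p$ satisfies $0<\ell'\le1+\ell^2/3$ and $|\ell''/\ell'-\ell|\le|\ell|$.
\end{lemma}

\begin{proof}
By symmetry and continuity, it suffices to consider $u>0$. Let $j_k>k\pi$ be the positive solutions of $\tan u=u$. The product formulas for $\sin$ and the Bessel function $J_{3/2}$ give
\[
p(u)=\frac23\prod_{k\ge1}\Bigl(1-\frac{u^2}{j_k^2}\Bigr)\Bigl(1-\frac{u^2}{k^2\pi^2}\Bigr)^{-3}.
\]
Hence $\log p$ has positive Taylor coefficients at $u^2,u^4,\ldots$, and $\ell'>0$, $\ell''\ge0$.

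Direct differentiation shows $p''=4p-4p'\cot u$, that is, $\ell'=4-4\ell\cot u-\ell^2$. Write $\ell=\beta\tau$ with $\tau\coloneqq\tan(u/2)$. Then $\beta(0+)=8/5$ and
\[
\ell'=4-2\beta+\beta(2-\beta)\tau^2,\qquad \tau\beta'=4-\tfrac52\beta+\beta\bigl(\tfrac32-\beta\bigr)\tau^2 .
\]
The last expression is negative for $\beta\ge8/5$ and positive for $\beta=3/2$. Thus $3/2\le\beta\le8/5$, which implies $\ell'\le1+\ell^2/3$. Differentiating once more and using these bounds, we obtain
\begin{align*}
\ell''&=\frac{5\beta-8}{\tau}+2(\beta-1)(3\beta-4)\tau+\beta\bigl(1-2(\beta-1)(2-\beta)\bigr)\tau^3\\
&\le\tau+\tau^3\le\beta(4-2\beta)\tau+\beta^2(2-\beta)\tau^3=\ell\ell' .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:unimodal}
Every critical point $\phi\in(0,\pi)$ of the function $\psi$ in \eqref{psi} satisfies $\psi''(\phi)<0$. Consequently, $V$ has at most one local minimizer in $(0,\infty)$.
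\end{lemma}

\begin{proof}
1. Let $\psi_s(\phi)\coloneqq\sin^2\phi\;p(\phi-s)$ and $s_0\coloneqq\varphi(0)$, so that $\psi=\int_0^{s_0}\psi_s\,\omega(s)\dd s$. The weight $\omega\ge0$ is nondecreasing and does not vanish identically on $(0,s_0)$. Since $q'(\phi)-q'(\phi-\pi)=\pi/\sin^2\phi$, we have $\int_0^\pi\psi_s(\phi)\dd s=\pi$ for all $\phi$. Hence
\begin{equation}\label{zero}
\int_0^\pi\psi_s'(\phi)\dd s=\int_0^\pi\psi_s''(\phi)\dd s=0 .
\end{equation}

2. Fix $\phi$ and set $\chi\coloneqq\ell+2\cot\phi$, where $\ell$ and its derivatives are evaluated at $\phi-s$. Then
\[
\psi_s'=\psi_s\chi,\qquad\psi_s''=\psi_s\,(\chi^2+\ell'-2-2\cot^2\phi).
\]
The function $\chi$ is strictly decreasing in $s$, and by \eqref{zero} it has a zero $s_*\in(0,\pi)$. For $s\ne s_*$, let $G(s)\coloneqq\psi_s''/\psi_s'$. Inserting $2\cot\phi=\chi-\ell$ and using Lemma \ref{lem:kernel}, we find
\[
-\frac{\chi^2}{\ell'}\,\frac{\mathrm dG}{\mathrm ds}=\frac32\chi^2+\Bigl(\frac{\ell''}{\ell'}-\ell\Bigr)\chi+2-\ell'+\frac{\ell^2}2\ge1+\frac{(3|\chi|-|\ell|)^2}6>0 .
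\]
So $G$ is strictly decreasing on $(0,s_*)$ and on $(s_*,\pi)$.

3. Now let $\psi'(\phi)=0$, which forces $s_0>s_*$. Put $D(s)\coloneqq\psi_s''-G(s_0)\psi_s'$. By Step 2, there is $s_1\in[0,s_*]$ such that, apart from the point $s_*$, the function $D$ is positive on $(0,s_1)$, negative on $(s_1,s_0)$ and positive on $(s_0,\pi)$. By \eqref{zero}, this implies $\int_0^{s_0}D\dd s<0$. In
\[
\psi''(\phi)=\int_0^{s_0}D(s)\bigl(\omega(s)-\omega(s_1)\bigr)\dd s+\omega(s_1)\int_0^{s_0}D(s)\dd s
\]
both terms are nonpositive. The second one is negative if $\omega(s_1)>0$, and the first one is negative otherwise.

4. Thus $\psi$ first increases strictly and then decreases strictly, where one part may be empty. Since $\varphi$ is monotone, $V'$ changes sign from negative to positive at most once.
\end{proof}

\begin{lemma}\label{lem:two}
Every limit law has the form $\nu=f\delta_0+(1-f)\delta_r$ with $0\le f\le\kappa$ and $r>0$. If $f<\kappa$, then Lemma \ref{lem:variation} applies to $\nu$, and $V'(r)=0$.
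\end{lemma}

\begin{proof}
By Corollary \ref{cor:limit}, $\nu$ minimizes $\cJ$. If $f=\kappa$, then $\cJ(\nu)=\int_{\eta>0}(\eta+(\gamma-\kappa)/\eta)\dd\nu$ by \eqref{moment}, and the claim follows with $r=\sqrt{\gamma-\kappa}$. Let $f<\kappa$, choose $\xi$ as in \eqref{quantile} and put $\zeta\coloneqq m_\nu(\xi)$.

1. Suppose that $\zeta$ is real. By \eqref{cdf}, we have $\zeta<0$ and $\nu([0,-\zeta))=\kappa$, so that $\nu$ charges $(0,-\zeta)$. For $s\in(0,1]$, let $\nu_s$ arise from $\nu$ by multiplying all $\eta<-\zeta$ by $s$. For $s<1$ this strictly decreases $\int(\eta+\zeta)^{-2}\dd\nu$. Hence Lemmas \ref{lem:formula} and \ref{lem:gap} show that \eqref{gap} holds for all $\nu_s$. It follows that $s\mapsto\cJ(\nu_s)$ is strictly concave.

Next, we apply Lemma \ref{lem:limit} ii) to $L=\mathcal R(A)$, with $\eta_i=s\rho_i$ if $\rho_i<-\zeta$ and $\eta_i=\rho_i$ otherwise. Together with Corollary \ref{cor:limit}, this gives
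\[
0\le\cJ(\nu_s)-\cJ(\nu)\le\bigl(s+s^{-1}-2\bigr)\int_{\eta<-\zeta}\eta\dd\nu .
\]
So the left derivative at $s=1$ vanishes. Strict concavity now implies $\cJ(\nu_s)<\cJ(\nu)$ for $s<1$, a contradiction.

2. Therefore $\zeta\in\CC^+$. By Lemma \ref{lem:variation} and minimality, $V(\eta)\ge\int V\dd\nu$ for all $\eta>0$, and by continuity for $\eta=0$. Thus $\nu$ is concentrated on the minimizers of $V$, and Lemma \ref{lem:unimodal} yields the claim.
\end{proof}

It remains to optimize $f$ and $r$. For $f\in[0,\kappa]$, let $a\coloneqq\gamma-f$ and $b\coloneqq1-f$. We define $u=u(f)\in(0,\pi]$, $r(f)$ and $R(u)$ by
\begin{gather}
\frac{2ab}\pi\int_u^\pi\frac{\sin^2t}{a+b-2\sqrt{ab}\cos t}\dd t=\kappa-f,\label{u}\\
r(f)\coloneqq\Bigl(\frac a\pi\,(u-\sin u\cos u)\Bigr)^{1/2},\qquad R(u)\coloneqq\frac{2(\sin u-u\cos u)}{u-\sin u\cos u}.\notag
\end{gather}

\begin{lemma}\label{lem:phases}
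For fixed $f$, the function $r\mapsto\cJ(f\delta_0+(1-f)\delta_r)$ has the unique minimizer $r(f)$, with value $2(1-f)r(f)$. This value has a unique minimizer $f_*\in[0,\kappa]$, which is given as follows.
\begin{itemize}
\item[I)] If $\sqrt\gamma\le R(u(0))$, in particular if $\gamma\le1$, then $f_*=0$.
\item[II)] If $\sqrt\gamma>R(u(0))$ and $\gamma<4-3\kappa$, then $f_*$ is the unique solution of $R(u(f))^2=\frac{\gamma-f}{1-f}$ in $(0,\kappa)$.
\item[III)] If $\gamma\ge4-3\kappa$, then $f_*=\kappa$ and $r(f_*)=\sqrt{\gamma-\kappa}$.
\end{itemize}
\end{lemma}

\begin{proof}
1. For $r=1$, the measure $\mu=\mu_\nu$ is the Marchenko--Pastur law. Its density at $\lambda=a+b-2\sqrt{ab}\cos t$, $t\in(0,\pi)$, is
\[
\frac{\sqrt{2\lambda(a+b)-\lambda^2-(\gamma-1)^2}}{2\pi\lambda}=\frac{\sqrt{ab}\,\sin t}{\pi\lambda}.
\]
Thus \eqref{u} says that $\xi=a+b-2\sqrt{ab}\cos u$ satisfies \eqref{quantile}, and $\cT(\nu)=T\coloneqq\frac{ab}\pi(u-\sin u\cos u)$. For general $r$ we get $\cJ=br+T/r$, which proves the first claim. The minimal value is $2\sqrt{bT}$.

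2. Let $f<\kappa$, and denote derivatives with respect to $f$ by dots. Differentiating the density gives $\partial_f\,\mu([0,\lambda])=-t/\pi$. Consequently,
\[
\dot T=-\partial_f\Psi_\nu(\xi)=\frac{2\sqrt{ab}}\pi(\sin u-u\cos u),\qquad\dot\xi=\frac{u\xi}{\sqrt{ab}\,\sin u}.
\]
With $s\coloneqq\sqrt{a/b}$ and $h\coloneqq R(u)-s$, the derivative of $\log(bT)$ is therefore $h/\sqrt{ab}$. Comparing $\dot\xi$ with the derivative of $a+b-2\sqrt{ab}\cos u$, we find
\[
2\sqrt{ab}\,\sin^2u\;\dot u=(s+s^{-1}+R)(u-\sin u\cos u).
\]
Setting $k(u)\coloneqq u/\sin u$, this leads to
\begin{equation}\label{hdot}
\sqrt{ab}\;\dot h=(s+s^{-1}+R)(k-R)-\tfrac12(s^2-1).
\end{equation}

3. The number $R(u)$ is the mean of the increasing function $k$ over $(0,u)$ with weight $\sin^2t$. Hence $1<R(u)\le R(\pi)=2$, and $h>0$ if $\gamma\le1$. Since $k$ has nonnegative Taylor coefficients, $k(t)-1\le(t/u)^2(k(u)-1)$. Since $\sin t/t$ decreases, the mean of $(t/u)^2$ is at most its mean with weight $t^2$, which is $3/5$. Thus $k-R\ge\frac23(R-1)$.

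At a zero of $h$ we have $s=R$, and \eqref{hdot} is at least $(R-1)\bigl(2-\frac{R+1}2\bigr)>0$. So $h$ has at most one zero in $[0,\kappa)$, where it passes from negative to positive values. As $f\uparrow\kappa$, we have $u\to\pi$, $\dot h\to+\infty$ and $h\to2-\sqrt{(\gamma-\kappa)/(1-\kappa)}$. Hence $h$ is negative near $\kappa$ if $\gamma\ge4-3\kappa$, and positive near $\kappa$ otherwise. This yields the three cases.
\end{proof}

To compare with standard PCA, we use an elementary identity. Let $M$ be symmetric with eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$ and orthonormal eigenvectors $\hat v_k$, and let $o_k\coloneqq\|A^\tT\hat v_k\|^2$. Since $\sum_ko_k=K$,
\begin{equation}\label{pcagap}
\sum_{k\le K}\lambda_k-\tr(A^\tT MA)=\sum_{k\le K}(\lambda_k-\lambda_K)(1-o_k)+\sum_{k>K}(\lambda_K-\lambda_k)\,o_k .
\end{equation}

\begin{theorem}\label{thm:main}
Let $d/N\to\gamma$ and $K/N\to\kappa\in(0,\min\{1,\gamma\})$. Let $f_*$ be as in Lemma \ref{lem:phases} and $r_*\coloneqq r(f_*)$. Then
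\[
N^{-3/2}\min_{A\in S_{d,K}}E(A)\to(1-f_*)\,r_* .
\]
For every almost optimal $A$, the empirical law of the distances $\|P_A^\perp y_i\|/\sqrt N$ tends to
\[
\nu_*\coloneqq f_*\delta_0+(1-f_*)\delta_{r_*}.
\]
If $f_*=0$, then moreover $\|AA^\tT-P_{\mathrm{PCA}}\|^2=o(K)$, where $P_{\mathrm{PCA}}$ projects onto the first $K$ principal components.
\end{theorem}

\begin{proof}
By Corollary \ref{cor:limit} and Lemmas \ref{lem:two} and \ref{lem:phases}, $\nu_*$ is the only limit law. This gives the first two claims. If $f_*=0$, then $\frac1N\sum_i\rho_i^2\to r_*^2=\cT(\delta_1)$, so that \eqref{pcagap} is $o(N)$ for $M=XX^\tT$. The limiting spectrum has no atom at $\lim\lambda_K$. Hence $\|AA^\tT-P_{\mathrm{PCA}}\|^2=\sum_{k\le K}(1-o_k)+\sum_{k>K}o_k=o(N)$.
\end{proof}

As an example, for $d=2N$ phase II begins at $\kappa\approx0.13$ and phase III at $\kappa=2/3$. Since the theorem covers almost optimal points, it remains true if the norms in $E$ are smoothed at any scale $o(\sqrt N)$.

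%----------------------------------------------
\section{Investigation of Anchor Points}\label{sec:anchor}
%----------------------------------------------
Theorem \ref{thm:main} provides $f_*N$ points close to the optimal subspace. We now show that almost all of them lie exactly in it. In this section, $A$ is a global minimizer of $E$, $P\coloneqq AA^\tT$, $e_i\coloneqq P_A^\perp x_i$ and $\Lambda\coloneqq(n_1\ldots n_N)$. First, we rule out that the unit residuals $n_i$ are strongly aligned.

\begin{lemma}\label{lem:swap}
If $\gamma>1$, then $\sigma_l(\Lambda)\le C(N/l)^{1/4}$ for all $l\ge1$.
\end{lemma}

\begin{proof}
1. Let $\Pi$ be the projection onto the orthogonal complement of the anchors. Lemma \ref{lem:first} gives $\Pi PX\Lambda^\tT=0$, and hence
\[
\Pi X\Lambda^\tT=H\coloneqq\sum_i\rho_in_in_i^\tT .
\]
By \eqref{basic}, $\|\Pi Xv\|\ge c\|v\|$ for all $v\in\RR^N$ vanishing at the indices of the anchors. Thus $\sigma_l(\Lambda)\le C\sigma_l(H)$.

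2. We may assume $l\le d-K$. For $t>0$, let $I\coloneqq\{i:\rho_i\le t\}$. By \eqref{basic} and the Eckart--Young theorem, $c(|I|-K)\le\sum_{i\in I}\rho_i^2\le t^2N$. Let $W\subset\mathcal R(A)^\perp$ be spanned by $l$ leading eigenvectors of $H$. In $\mathcal R(A)\oplus W$, we choose an $l$-dimensional subspace $U$ orthogonal to $\min\{K,|I|\}$ of the points $x_i$, $i\in I$. Its orthogonal complement $L$ in $\mathcal R(A)\oplus W$ has dimension $K$. With the orthogonal projections $P_W$ and $P_U$, we have
\[
\dist(x_i,L)^2=\rho_i^2\bigl(1-\|P_Wn_i\|^2\bigr)+\|P_Ux_i\|^2,
\]
and therefore
\[
\dist(x_i,L)\le\rho_i-\frac{\rho_i}2\|P_Wn_i\|^2+\begin{cases}\|P_Ux_i\|&\text{if }i\in I,\\ \|P_Ux_i\|^2/(2t)&\text{if }i\notin I.\end{cases}
\]
Here $\sum_i\|P_Ux_i\|^2\le Cl$, and $P_Ux_i\ne0$ for at most $Ct^2N$ indices in $I$. Summing over $i$ and using the optimality of $A$, we obtain $l\sigma_l(H)\le C(t\sqrt{Nl}+l/t)$. Now choose $t=(l/N)^{1/4}$.
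\end{proof}

\begin{theorem}\label{thm:anchors}
Under the assumptions of Theorem \ref{thm:main}, every global minimizer of $E$ has $f_*N+o(N)$ anchors.
\end{theorem}

\begin{proof}
The case $f_*=0$ follows from Theorem \ref{thm:main}. Let $f_*>0$, so that $\gamma>1$. It suffices to show that $S\coloneqq\{i:0<\rho_i\le r_*/2\}$ has $o(N)$ elements. Suppose that $|S|/N\to\beta>0$ along a subsequence. Then $\beta\le f_*$, and we set $\nu_\varepsilon\coloneqq\nu_*+\beta(\delta_\varepsilon-\delta_0)$.

1. Let $\Lambda_S$ and $Z$ arise from $\Lambda$ and $P_A^\perp X$ by setting the columns outside $S$ to zero. We have $\|Z\|_2\le C$, and $\|Z\|^2=o(N)$ by Theorem \ref{thm:main}. Put $B\coloneqq\Lambda_S(X^\tT X)^{-1}X^\tT$, so that $Bx_i=n_i$ for $i\in S$ and $Bx_i=0$ otherwise. By Horn's inequality for the singular values of products and Lemma \ref{lem:swap}, we get for each $\delta>0$
\[
\sum_{i\in S}\|Be_i\|^2\le C\sum_l(N/l)^{1/2}\sigma_l(Z)^2\le C\sqrt\delta\,N+C\delta^{-1/2}\|Z\|^2,
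\]
where the sum was split at $l=\delta N$. So the left-hand side is $o(N)$.

The vectors $h_i\coloneqq BPx_i$ vanish for the anchors and equal $n_i-Be_i$ on $S$. Further, $\sum_i\|h_i\|^2\le\|B\|^2\|X\|_2^2\le CN$. Now Lemma \ref{lem:first} yields
\[
\sum_{i\notin S}\langle n_i,h_i\rangle=-\sum_{i\in S}\langle n_i,h_i\rangle=-\beta N+o(N).
\]

2. Let $\eta_i\coloneqq\varepsilon$ on $S$ and $\eta_i\coloneqq\rho_i$ otherwise. For the space $L_\varepsilon$ from Lemma \ref{lem:first}, we obtain
\begin{align*}
\frac1N\sum_i\frac{\dist(x_i,L_\varepsilon)^2}{\eta_i}
&\le\frac1{N\varepsilon}\sum_{i\in S}\|e_i+\varepsilon h_i\|^2+\frac1N\sum_{\rho_i>r_*/2}\Bigl(\rho_i+2\varepsilon\langle n_i,h_i\rangle+\frac{\varepsilon^2\|h_i\|^2}{\rho_i}\Bigr)\\
&\le(1-f_*)r_*-\beta\varepsilon+C\varepsilon^2+o(1).
\end{align*}
By Lemma \ref{lem:limit} ii), this implies $\cJ(\nu_\varepsilon)\le\cJ(\nu_*)+C\varepsilon^2$.

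3. We reach a contradiction by showing that the right derivative of $\cJ(\nu_\varepsilon)$ at $0$ is $\beta(1-b/a)>0$, where $a=\gamma-f_*$ and $b=1-f_*$.

If $f_*=\kappa$, then Lemma \ref{lem:gap} applies with $\zeta=-r_*/2$ for small $\varepsilon$, since $\gamma>1$. It gives
\[
\cJ(\nu_\varepsilon)-\cJ(\nu_*)=\beta\varepsilon-\beta b\Bigl(\frac1{r_*-\varepsilon}-\frac1{r_*}\Bigr),
\]
and the claim follows from $r_*^2=a$.

If $f_*<\kappa$, the derivative is $\beta V'(0)$ by Lemmas \ref{lem:variation} and \ref{lem:two}. Here $\omega$ is a multiple of the indicator function of $[\varphi(r_*),\varphi(0))$ on the range of integration in \eqref{psi}. Since $p$ is even, \eqref{reim} shows
\[
\frac{\psi(\varphi(0))}{\psi(\varphi(r_*))}=\frac{\sin^2\varphi(0)}{\sin^2\varphi(r_*)}=\frac ba .
\]
Together with $V'(r_*)=0$, this gives $V'(0)=1-b/a$.
\end{proof}

In phases II and III, all global minimizers thus lie in $\mathcal A$ with probability tending to one. A sequence covered by the convergence theorem of \cite{NNSS19} has its limit outside $\mathcal A$, so in these phases it cannot converge to a global minimizer.

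%----------------------------------------------
\section{Recovery of Principal Directions}\label{sec:spike}
%----------------------------------------------
Now let $K=K_*$ be fixed. Some or all of the $\theta_k$ may be zero. We set
\[
\alpha\coloneqq1/\gamma,\qquad\lambda_+\coloneqq(1+\sqrt\alpha)^2,\qquad z_*\coloneqq2+\alpha,\qquad\hat y_i\coloneqq y_i/\|y_i\| .
\]
Let $M\coloneqq YY^\tT/d$ have the eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$ and orthonormal eigenvectors $\hat v_k$. We use three facts.
\begin{itemize}
\item[F1)] If $\theta_k>\sqrt\gamma$, then $\lambda_k\to1+\alpha+\alpha\theta_k+1/\theta_k$. For all other fixed $k$, including $k=K+1$, we have $\lambda_k\to\lambda_+$, see \cite{BS06}.
\item[F2)] The measure $\sum_j\langle v_k,\hat v_j\rangle^2\delta_{\lambda_j}$ has a weak limit. If $\theta_k\le\sqrt\gamma$, this limit has no mass on $[\lambda_+,\infty)$. Otherwise, its restriction to $[\lambda_+,\infty)$ is an atom at $\lim\lambda_k$ with mass
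\[
\Omega(\theta_k)\coloneqq\frac{1-\gamma/\theta_k^2}{1+\gamma/\theta_k}.
\]
Indeed, by the Woodbury formula its Stieltjes transform is $m/(1+\theta_k+\theta_kzm)$, where $m(z)$ is the transform of the Marchenko--Pastur limit of $M$, see \cite{BN11,Paul07}.
\item[F3)] Let $\mu_{\mathrm{sc}}$ be the semicircle law with mean $1+\alpha$ and variance $\alpha$. For every continuous $F$,
\[
\max_{i,j}\Bigl|\hat y_i^\tT F(M)\hat y_j-\delta_{ij}\int F\dd\mu_{\mathrm{sc}}\Bigr|\to0 .
\]
\end{itemize}
To see F3), note that $Y^\tT F(M)Y/d=GF(G)$ for $G\coloneqq Y^\tT Y/d$. The law of $G$ is invariant under orthogonal conjugation. By concentration on the sphere and polarization, all entries of $GF(G)-\frac1N\tr(GF(G))I_N$ are uniformly $o(1)$. Finally, $\lambda$ times the Marchenko--Pastur limit of $G$ is $\mu_{\mathrm{sc}}$.

For $A\in S_{d,K}$, let $o_k\coloneqq\|A^\tT\hat v_k\|^2$, $t_i\coloneqq\|A^\tT\hat y_i\|^2$ and $g_i\coloneqq g(t_i)$, where $g(t)\coloneqq1-\sqrt{1-t}$. By \eqref{basic}, $\sum_ig_i\le\sum_it_i\le C$. Since $2g(t)=t+g(t)^2$, minimizing $E$ amounts to maximizing
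\begin{equation}\label{gain}
\Gamma(A)\coloneqq\frac2{\sqrt d}\Bigl(\sum_i\|y_i\|-E(A)\Bigr)=\tr(A^\tT MA)+\sum_ig_i^2+o(1).
\end{equation}
Here and in the next lemma, $o(1)$ is uniform in $A$. An eigenvector $\hat v_k$ contributes $\lambda_k$ to \eqref{gain}, and a data point contributes $(1+\alpha)+1=z_*$. The lemma shows that mixing both kinds of directions does not pay.

\begin{lemma}\label{lem:upper}
Fix $z_1>\lambda_+$. For each $A\in S_{d,K}$, there are an index set $S$ with $\max_{i\notin S}t_i=o(1)$ and a number $s\in[0,K]$ such that
\begin{gather}
\sum_{i\in S}g_i\le K-s+o(1),\qquad \sum_{\lambda_k>z_1}o_k-o(1)\le K-\sum_{i\in S}t_i\le s+o(1),\label{side}\\
\Gamma(A)\le\sum_k(\lambda_k-z_1)_+\,o_k+sz_1+(K-s)z_*-\sum_{i\in S}g_i(1-g_i)+o(1).\label{upper}
\end{gather}
\end{lemma}

\begin{proof}
1. Let $S\coloneqq\{i:t_i>\delta\}$, so that $|S|\le C/\delta$ and $\sum_{i\notin S}g_i^2\le C\delta$. We argue for fixed $\delta$ and let $\delta$ tend to zero sufficiently slowly in the end. By F3), the $\hat y_i$, $i\in S$, are asymptotically orthonormal and asymptotically orthogonal to the $\hat v_k$ with $\lambda_k>z_1$. Let $Q$ be a matrix with orthonormal columns at distance $o(1)$ from $(\hat y_i)_{i\in S}$.

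Choose an orthonormal basis $a_1,\ldots,a_K$ of $\mathcal R(A)$ such that the $Q^\tT a_j$ are mutually orthogonal. Define $s_j\in[0,1]$ by $\|Q^\tT a_j\|^2=1-s_j^2$, and let $s\coloneqq\sum_js_j$. Up to $o(1)$, the $t_i$, $i\in S$, are the diagonal entries of $Q^\tT AA^\tT Q$. The nonzero eigenvalues of this matrix are the nonzero numbers $1-s_j^2$. As $g$ is convex and $g(0)=0$, we get $\sum_Sg_i\le\sum_j(1-s_j)+o(1)$. The rest of \eqref{side} follows from Bessel's inequality and $s_j^2\le s_j$.

2. For $0<\tau<\alpha^{-1/2}$ and $z(\tau)\coloneqq1+\alpha+\alpha\tau+1/\tau$, we have $\int(z(\tau)-\lambda)^{-1}\dd\mu_{\mathrm{sc}}=\tau$. Write $z_1=z(\tau_1)$, and let $\tilde M$ arise from $M$ by replacing each $\lambda_k$ by $\min\{\lambda_k,z_1\}$. For $\tau<\tau_1$, the matrix $D\coloneqq z(\tau)I_d-\tilde M$ is positive definite. The Cauchy--Schwarz inequality and F3) give
\[
1-s_j^2\le\|Q^\tT D^{-1}Q\|_2\;a_j^\tT Da_j=(\tau+o(1))\;a_j^\tT Da_j .
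\]
In other words, $a_j^\tT\tilde Ma_j\le1+\alpha+\alpha\tau+s_j^2/\tau+o(1)$. We choose $\tau$ close to $s_j\tau_1$. For any prescribed accuracy, finitely many values of $\tau$ suffice for all $s_j\in[0,1]$. Hence
\[
a_j^\tT\tilde Ma_j\le(1-s_j)(1+\alpha)+s_jz_1+o(1).
\]
Now \eqref{upper} follows from \eqref{gain} by summing over $j$, writing $g_i^2=g_i-g_i(1-g_i)$ for $i\in S$, and using \eqref{side}.
\end{proof}

\begin{theorem}\label{thm:spike}
Let $K=K_*$ be fixed and $d/N\to\gamma\ne4$. Assume that no $\theta_k$ equals the number $\theta_c$ in \eqref{thetac}, and let $K_0$ be the number of $\theta_k>\theta_c$. Then every global minimizer $A$ of $E$ satisfies
\[
\|A^\tT v_k\|^2\to\begin{cases}\Omega(\theta_k)&\text{if }\theta_k>\theta_c,\\0&\text{if }\theta_k<\theta_c.\end{cases}
\]
Moreover, the following holds with probability tending to one.
\begin{itemize}
\item[i)] If $\gamma<4$, then $A$ has no anchors.
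\item[ii)] If $\gamma>4$, then $A$ has exactly $K-K_0$ anchors, and $\mathcal R(A)$ has distance $o(1)$ from the span of these anchors and $\hat v_1,\ldots,\hat v_{K_0}$.
\end{itemize}
\end{theorem}

\begin{proof}
1. Let $\gamma<4$, so that $z_*<\lambda_+$. Comparison with the PCA subspace gives $\Gamma(A)\ge\sum_{k\le K}\lambda_k-o(1)$. Together with \eqref{upper} and F1), this implies
\[
(z_1-z_*)(K-s)\le K(z_1-\lambda_+)+o(1).
\]
By \eqref{side}, $\sum_ig_i^2\le K-s+o(1)$. As $z_1>\lambda_+$ is arbitrary, $\sum_ig_i^2\to0$, which proves i). By \eqref{gain}, the left-hand side of \eqref{pcagap} now tends to zero. So for each $\delta>0$, the space $\mathcal R(A)$ asymptotically contains the eigenvectors with $\lambda_k>\lambda_++\delta$, and is asymptotically orthogonal to the span of those with $\lambda_k<\lambda_+-\delta$. The limits of $\|A^\tT v_k\|^2$ follow from F2).

2. Let $\gamma>4$, so that $z_*>\lambda_+$. For $\theta>\sqrt\gamma$, the inequality $\alpha\theta+1/\theta>1$ is equivalent to $\theta>\theta_c$. By F1), the limits of $\lambda_1,\ldots,\lambda_{K_0}$ exceed $z_*$, and we can choose $z_1$ with $\lim\lambda_{K_0+1}<z_1<z_*$. Comparison with the span of $\hat v_1,\ldots,\hat v_{K_0},y_1,\ldots,y_{K-K_0}$ and F3) give
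\[
\Gamma(A)\ge Kz_*+\sum_{k\le K_0}(\lambda_k-z_*)-o(1).
\]
Inserting this into \eqref{upper}, we obtain
\[
\sum_{k\le K_0}(\lambda_k-z_*)(1-o_k)+(z_*-z_1)\Bigl(s-\sum_{k\le K_0}o_k\Bigr)+\sum_{i\in S}g_i(1-g_i)\le o(1).
\]
By \eqref{side}, all three terms are at least $-o(1)$, so they tend to zero. Thus $o_k\to1$ for $k\le K_0$ and $s\to K_0$, and \eqref{side} gives $\sum_St_i\to K-K_0$. By the third term, the indices in $S$ with $g_i\le\frac12$ contribute $o(1)$ to this sum, and all others have $t_i\to1$.

Hence there is a set $I$ of exactly $K-K_0$ indices with $t_i\to1$ on $I$ and $\max_{i\notin I}t_i\to0$. So $\mathcal R(A)$ has distance $o(1)$ from the span of $\hat v_1,\ldots,\hat v_{K_0}$ and $\hat y_i$, $i\in I$. Since $\max_i|\langle\hat y_i,v_k\rangle|\to0$, the limits of $\|A^\tT v_k\|^2$ follow from F2).

3. It remains to show that each $y_i$, $i\in I$, is an anchor. Suppose that one of them is not. There is a unit vector $v\in\mathcal R(A)$ with $v=\hat y_i+o(1)$ which is orthogonal to all $y_j$, $j\in I\setminus\{i\}$, and thereby to all anchors. Lemma \ref{lem:first} with $B=n_iv^\tT$ yields
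\[
\langle v,y_i\rangle=-\sum_{j\notin I}\frac{\langle n_i,y_j\rangle\langle y_j,v\rangle}{\|P_A^\perp y_j\|}.
\]
The denominators are uniformly $(1+o(1))\sqrt d$, and $\langle n_i,\hat y_j\rangle=o(1)$ for $j\in I$. Dividing by $\sqrt d$ and using F3), we arrive at
\[
1=-\bigl\langle n_i,M\hat y_i-(1+\alpha)\hat y_i\bigr\rangle+o(1)\le\sqrt\alpha+o(1),
\]
which contradicts $\alpha<1/4$.
\end{proof}

For $\gamma>4$, the threshold $\theta_c$ lies between $\gamma-2$ and $\gamma-1$, so it is roughly the square of the threshold for standard PCA. At $\theta_c$, the overlap jumps from $0$ to $(\theta_c-2)/(2\theta_c-1)$, which tends to $1/2$ for large $\gamma$. Thus \eqref{model} can miss a direction completely although the first principal component has a squared overlap of almost $1/2$ with it.

\begin{remark}
Our results describe the global minimizers for Gaussian data. They make no claim on which critical point a given iteration reaches. In phase I we only show that there are $o(N)$ anchors, and for fixed $K$ the cases $\gamma=4$ and $\theta_k=\theta_c$ are not treated.
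\end{remark}

\end{document}
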